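\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Conf}{\mathcal{C}}
\newcommand{\Sk}{\mathfrak{S}_k}
\newcommand{\sign}{\mathop{\rm sign}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}

\title{{\bf Empirical distinguishability of Gaussian cluster labels: parity and prime powers}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
{\bf Abstract:}~\\
In the Gaussian fixed classification model behind $k$-means clustering, the label of an observation cannot be estimated consistently. Hennig asked whether two values of a label can at least be empirically distinguished, that is, whether some event has probability at most $\alpha$ under one value and more than $\alpha$ under the other. This is answered here, assuming that all $k$ clusters occur among a known number of initial observations. For univariate data with clusters numbered by increasing mean, two labels are distinguishable if and only if their difference is odd or they are $1$ and $k$. In dimension two or more, no two labels are distinguishable under lexicographic numbering. In these dimensions no other way of numbering the means helps if $k$ is a prime power, whereas a suitable numbering makes two labels distinguishable if $k$ has two distinct odd prime factors. For the remaining $k$, a criterion is given on compact parameter sets. The negative results hold even if the variance and the partition into clusters are known. The positive results need neither.

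\section{Introduction}\label{sintro}
A parameter that has no consistent estimator may still leave a trace in the data. To express this, \cite{Hennig23} calls two values of a parameter empirically distinguishable if an observable event has probability at most $\alpha$ under the first value and more than $\alpha$ under the second, whatever the other parameters are. Such an event is the rejection region of a strictly unbiased test.

One of his examples is the fixed classification model, in which independent observations $X_i\in\R^p$ have distributions ${\cal N}_p(\mu_{\gamma_i},\sigma^2I_p)$, and the distinct means $\mu_1,\ldots,\mu_k$ are numbered lexicographically. His Theorem 6.1 states that the labels $\gamma_i$ have no consistent estimators. At the end of his Section 6 he leaves open whether two values of $\gamma_i$ are distinguishable, and suggests that they would be if the means could be estimated consistently.

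The present paper determines how far Theorem 6.1 can be strengthened in this direction. It is assumed throughout that every cluster occurs among a known number of initial observations; without a condition of this kind the answer is trivially negative. For $p=1$ the answer is governed by parity. Neighbouring clusters can always be distinguished, but for $k\ge4$ clusters that are two steps apart cannot, even when the means can be estimated consistently. For $p\ge2$ no two labels are distinguishable.

The last statement could be blamed on the lexicographic order, so all other rules for numbering the means are considered as well. For $p\ge2$ and odd $k$, some rule makes two labels distinguishable if and only if $k$ is not a prime power. There is such a rule for $15$ clusters, but none for $13$ or $17$. Even $k$ are also covered, except for $k=2^bq^a$ with $q$ an odd prime and $a,b\ge1$, for which only a result on compact parameter sets is obtained.

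Section \ref{sexample} presents a guiding example. Section \ref{ssets} contains the definitions and a general construction of distinguishing sets. Lexicographic numbering is treated in Section \ref{slex}, and general rules in Section \ref{srules}. Section \ref{slit} discusses earlier work and the origin of the methods, and Section \ref{sconc} lists what remains open. The proofs are collected in the Appendix.

\section{Four clusters on the real line}\label{sexample}
\begin{example}\label{exfour}
Let $X_l\sim{\cal N}(m_l,1)$, $l=1,\ldots,4$, be independent with distinct means, and let $\gamma_1$ be the rank of $m_1$ among them. The event that $X_1$ exceeds the average of the observations distinguishes $\gamma_1=1$ from $\gamma_1=4$. Now consider the bounded function
\[
h(x)=\Big(\prod_{l=2}^4(x_l-x_1)-\frac12\sum_{l=2}^4(x_l-x_1)\Big)e^{-\|x\|^2/2}.
\]
Gaussian integration gives
\[
Eh(X)=\frac1{32}\,e^{-\|m\|^2/4}\prod_{l=2}^4(m_l-m_1),
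\]
which has the sign $(-1)^{\gamma_1-1}$. For small $c>0$, the randomised test $\frac12-ch$ therefore rejects with probability below $\frac12$ if $\gamma_1\in\{1,3\}$, and above $\frac12$ if $\gamma_1\in\{2,4\}$.
\end{example}
Thus the label $1$ can be told from both $2$ and $4$. Theorem \ref{tlex} shows that it cannot be told from $3$, however many observations are taken from each cluster.

The example uses randomisation, a known variance, and a known partition of the observations into clusters. None of these is available in Hennig's setting, and the next section removes all three.

\section{Distinguishing sets in the fixed classification model}\label{ssets}
Let $k\ge2$ be known, and let $X_1,X_2,\ldots$ be independent with
\begin{equation}\label{emodel}
{\cal L}(X_i)={\cal N}_p(\mu_{\gamma_i},\sigma^2I_p),\qquad \gamma_i\in\{1,\ldots,k\},\quad \sigma>0.
\end{equation}
The means are distinct and are listed according to a fixed {\bf numbering rule}, which assigns an ordering to every $k$-point subset of $\R^p$. No regularity of the rule is required. It is assumed that, for a known $n_0$,
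\begin{equation}\label{eoccur}
\{\gamma_1,\ldots,\gamma_{n_0}\}=\{1,\ldots,k\}.
\end{equation}
Without a restriction on the labels, the first $n$ observations could all come from one cluster with mean $0$, and this cluster could have any lexicographic label. Write $\theta$ for the full parameter, and put $n_*=\max(n_0,2k+2)$. Results are stated for $\gamma_1$; any other $\gamma_i$ is treated in the same way, using $n\ge i$.

\begin{definition}[\citealp{Hennig23}]\label{ddist}
Two disjoint parameter sets $\Theta_1,\Theta_2$ are {\bf (empirically) distinguishable} if there are $n$, $\alpha$, and an event $A$ determined by $X_1,\ldots,X_n$ such that
\[
P_\theta(A)\le\alpha\ \mbox{ on }\Theta_1,\qquad P_\theta(A)>\alpha\ \mbox{ on }\Theta_2.
\]
They are {\bf gap distinguishable} if the second inequality holds with some $\beta>\alpha$ in place of $\alpha$. For two labels $j_1\neq j_2$, these terms refer to the sets $\{\gamma_1=j_1\}$ and $\{\gamma_1=j_2\}$.
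\end{definition}
As in the proof of Theorem 3.12 of \cite{Hennig23}, the same $A$ has to work for all parameters. All results below hold for either order of the two sets.

Since $n$ can always be increased, let $n\ge n_0$. Denote by $B=(B_1,\ldots,B_k)$ the partition of $\{1,\ldots,n\}$ into clusters, with the blocks listed by their smallest elements, so that $1\in B_1$. Let $m_l$ be the mean on $B_l$. For each $B$ allowed by (\ref{eoccur}), the vector $m=(m_1,\ldots,m_k)$ ranges over all of
\[
\Conf=\{m\in(\R^p)^k:\ m_j\ne m_l\mbox{ for }j\ne l\}.
\]
The label $\gamma_1=\gamma(m)$ is the position that the rule gives to $m_1$ in $\{m_1,\ldots,m_k\}$. The distribution of the first $n$ observations is written $P_{B,m,\sigma}$.

\begin{theorem}\label{tsign}
Let $n\ge n_*$ and $\alpha\in(0,1)$. For every partition $B$, let $f_B$ be a homogeneous real polynomial on $(\R^p)^k$. Then there is a Borel set $A\subseteq(\R^p)^n$ such that
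\[
\sign\big(P_{B,m,\sigma}(A)-\alpha\big)=\sign f_B(m)\qquad\mbox{for all } B,\ m\in\Conf,\ \sigma>0.
\]
\end{theorem}
The mean vector of the sample lies in one of finitely many subspaces, one for each partition. Two lemmas exploit this. The first deals with the unknown partition and variance, because the expectation of a harmonic polynomial under a spherical Gaussian distribution is its value at the mean. The second removes randomisation.

\begin{lemma}\label{lharm}
Let $V_0,\ldots,V_M$ be subspaces of $\R^N$ of dimension at most $d$, where $N\ge2d+2$. There is a polynomial $w$ on $V_0$, positive on $V_0\setminus(V_1\cup\ldots\cup V_M)$, with the following property. For every real polynomial $f$ on $V_0$ there is a real harmonic polynomial $H$ on $\R^N$ with $H=wf$ on $V_0$ and $H=0$ on $V_1\cup\ldots\cup V_M$.
\end{lemma}

\begin{lemma}\label{lpure}
Let $V\subset\R^N$ be a finite union of subspaces of dimension at most $N-2$, and let $\phi:\R^N\to(0,1)$ be continuous. There is a Borel set $A$ such that $P\{X\in A\}=E\phi(X)$ whenever $X\sim{\cal N}_N(\nu,\sigma^2I_N)$ with $\nu\in V$ and $\sigma>0$.
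\end{lemma}

Taking $f_B=\pm1$ in Theorem \ref{tsign} settles all questions that concern the partition alone.
\begin{corollary}\label{cpart}
For every $p$ and every numbering rule, any two disjoint sets of partitions of the first $n\ge n_*$ observations are distinguishable. In particular, $\gamma_1=\gamma_2$ is distinguishable from $\gamma_1\ne\gamma_2$.
\end{corollary}

\section{Lexicographic numbering}\label{slex}
The following theorem answers Hennig's question under (\ref{eoccur}). It also covers sets of labels.
\begin{theorem}\label{tlex}
Assume (\ref{emodel}) and (\ref{eoccur}) with lexicographic numbering, and let $J_1,J_2\subset\{1,\ldots,k\}$ be disjoint and nonempty.
\begin{enumerate}
\item[(a)] For $p=1$, the hypotheses $\gamma_1\in J_1$ and $\gamma_1\in J_2$ are distinguishable if and only if
\begin{equation}\label{eparity}
j_1-j_2\mbox{ is odd for all }j_1\in J_1,\ j_2\in J_2,\quad\mbox{or}\quad J_1\cup J_2=\{1,k\}.
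\end{equation}
If (\ref{eparity}) holds, any $n\ge n_*$ and $\alpha\in(0,1)$ can be used.
\item[(b)] Let $p=1$, suppose that (\ref{eparity}) fails, and fix $n$, $B$, and $\sigma$. If a possibly randomised test has power at most $\alpha$ for $\gamma(m)\in J_1$ and at least $\alpha$ for $\gamma(m)\in J_2$, then its power equals $\alpha$ for all $m$.
\item[(c)] For $p\ge2$ the two hypotheses are not distinguishable, even if $B$ and $\sigma$ are known.
\end{enumerate}
\end{theorem}
For $p=1$, the split into odd and even labels is therefore the only split of all $k$ labels into two distinguishable groups.

\begin{remark}\label{rmeans}
Consistent estimation of the means does not make labels distinguishable. Let $p=1$, and suppose that the partition of the whole sequence is known and has $k$ infinite blocks. This is a one-way layout, and $\gamma_1$ is the rank of the first population mean. The ordered block averages are consistent for $\mu_1,\ldots,\mu_k$, and the rank of the first block average is even consistent for $\gamma_1$. Nevertheless, by part (b), the labels $1$ and $3$ are not distinguishable if $k\ge4$.
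\end{remark}

Part (c) is caused by ties between the first coordinates of the means. If such ties are excluded from the model, (\ref{eparity}) is the criterion for every $p$: apply (a) to the first coordinates, and (b) to means on the first axis. The next section asks whether a better numbering rule can do without such an exclusion.

\section{General numbering rules}\label{srules}
\begin{theorem}\label{trules}
Assume (\ref{emodel}) and (\ref{eoccur}) with $p\ge2$.
\begin{enumerate}
\item[(a)] If $k$ is a prime power, no numbering rule makes any two labels distinguishable. This remains true if $B$ and $\sigma$ are known and $m$ is restricted to a suitable compact set, on which all distances between means exceed any prescribed constant.
\item[(b)] If $k$ has two distinct odd prime factors, there is a numbering rule, invariant under translations and positive rescaling, under which the labels $1$ and $k$ are distinguishable. Any $n\ge n_*$ and $\alpha\in(0,1)$ can be used.
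\end{enumerate}
In particular, for odd $k$, some rule makes two labels distinguishable if and only if $k$ is not a prime power.
\end{theorem}
The arithmetic enters through topology. Let $W=\{y\in\R^k:\sum_l y_l=0\}$. The symmetric group $\Sk$ acts on $\Conf$ and $W$ by permuting entries. A map $F$ is equivariant if $F(\tau m)=\tau F(m)$ for all $\tau\in\Sk$. Call a continuous equivariant map $F:\Conf\to W\setminus\{0\}$ a {\bf score}. A score attaches a number to each of $k$ points, regardless of how the points are listed, and these numbers are never all equal. The following published results are used.
\begin{enumerate}
\item[(T1)] There is an equivariant retraction of $\Conf$ onto a compact invariant subset \citep[Theorem 3.13]{BlaZie14}.
\item[(T2)] For $p=2$, a score exists if and only if $k$ is not a prime power \citep[Theorem 1.2]{BlaZie14}.
\item[(T3)] If $k$ is neither a prime power nor twice a prime power, every compact Hausdorff space with a free $\Sk$-action has a continuous equivariant map to $W\setminus\{0\}$ \citep[Theorem 1.1]{AvvKud21}.
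\end{enumerate}
A distinguishing set yields a score, which gives part (a). The converse direction is harder. Power functions are analytic also where means collide, and Theorem \ref{tlex} shows that this can rule out sign patterns that continuous functions attain. Part (b) rests on the following polynomial version.

\begin{lemma}\label{lscore}
If $k$ has two distinct odd prime factors, then for every $p$ there is a translation invariant score whose components are homogeneous polynomials.
\end{lemma}

On compact parameter sets a continuous score is enough. For $\epsilon\in(0,1)$, let $\Theta_\epsilon$ be the submodel with $\epsilon\le\sigma\le1/\epsilon$, $\|\mu_j\|\le1/\epsilon$, and $\|\mu_j-\mu_l\|\ge\epsilon$ for $j\ne l$.

\begin{theorem}\label{tcompact}
Under (\ref{emodel}) and (\ref{eoccur}), the following are equivalent.
\begin{enumerate}
\item[(i)] For some numbering rule, two labels are distinguishable in every $\Theta_\epsilon$.
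\item[(ii)] For some numbering rule, two labels are gap distinguishable in every $\Theta_\epsilon$.
\item[(iii)] A score exists.
\end{enumerate}
For $p=2$ these statements hold if and only if $k$ is not a prime power. For $p\ge3$ they fail if $k$ is a prime power, and hold if $k$ is neither a prime power nor twice one.
\end{theorem}

\begin{remark}
For $p\ge2$ and any $k$, no rule makes a label $j$ distinguishable from each of the other labels in both orders. Otherwise continuity of the power functions would make $\{m:\gamma(m)=j\}$ open and closed in the connected space $\Conf$.
\end{remark}

\section{Related results from the literature}\label{slit}
That analytic power functions can rule out unbiased tests goes back to \cite{Lehmann52}, who considered a quadrant against its complement. \cite{McCormack25} relates the existence of unbiased tests in multinomial models to separation by polynomials. The leading monomial argument for Theorem \ref{tlex}(b) is an instance of the fan obstruction of real algebraic geometry \citep{AnBrRu96}. What is added here is that this obstruction singles out (\ref{eparity}), and that for $p=1$ there is no further one, even for nonrandomised tests with unknown variance and partition.

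Difficulties with ordering constraints are familiar from label switching in mixtures \citep{Stephens00}. \cite{Plummer26} discusses hypotheses on mixture components that are untestable because they are not identifiable. The labels considered here are identifiable in the classical sense. \cite{DyLaSi24} show that finite point sets in dimension at least two have no continuous canonical ordering. Theorem \ref{trules} concerns a much weaker demand, since the rule may be discontinuous and only one pair of labels has to be separated.

Lemma \ref{lharm} uses the classical fact that polynomials in mutually isotropic complex linear forms are harmonic. Nonrandomised similar tests were studied by \cite{Linnik68}. The proof of Lemma \ref{lpure} combines the usual dimension count for common multiples of differential operators with the oscillation scheme of convex integration, as in \cite{DeLSze09}.

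The proof of Lemma \ref{lscore} removes obstructions by composing with a self-map of degree zero. This device is used for free actions by \cite{AvvKar21} and \cite{AvvKud21}, and the adjustment of degrees on fixed point sets is a standard technique \citep{tomDieck87}. Polynomial scores require an action that is not free, so the self-map has to have degree zero on the fixed point sets of all $2$-subgroups.

\section{Conclusion}\label{sconc}
Once all clusters are present, the data carry information about the partition in the sense of Definition \ref{ddist}. Whether they carry such information about the names of the clusters depends on the parity of the labels on the real line, and on the prime factors of $k$ in higher dimensions. Knowing the partition and the variance does not remove these obstacles, and neither does a larger sample.

The positive results are existence statements. The difference between $P_\theta(A)$ and $\alpha$ may be very small, and the sample size $2k+2$ is not claimed to be minimal. Theorem \ref{trules} does not decide the case $k=2^bq^a$ with $q$ an odd prime and $a,b\ge1$. For example, for six clusters in the plane Theorem \ref{tcompact} gives a rule that works in every $\Theta_\epsilon$, but the distinguishing set depends on $\epsilon$. For $p\ge3$ and $k=2q^a$, Theorem \ref{tcompact} reduces the compact problem to a topological question that is not pursued here.

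\section*{Appendix: Proofs}
\subsection*{Proof of Lemma \ref{lharm}}
Define $Z_0:\C^N\to\C^{d+1}$ by $Z_0x=(x_1+ix_2,\ldots,x_{2d+1}+ix_{2d+2})$, and consider $Z=Z_0O$ with $O\in SO(N)$. Then $ZZ^\top=0$. Hence, for every complex polynomial $Q$,
\[
\Delta(Q\circ Z)=\sum_{a,b}(ZZ^\top)_{ab}\,(\partial_a\partial_bQ)\circ Z=0.
\]
Let $U\subset\R^N$ be a subspace of dimension at most $d+1$. The map $Z$ is injective on the complexification $U^\C$ if and only if a Gram determinant is nonzero. This determinant is a real analytic function of $O$ on the connected group $SO(N)$. It is nonzero if $O$ maps $U$ into the span of the coordinate vectors $e_1,e_3,\ldots,e_{2d+1}$. So $Z$ is injective on $U^\C$ for almost all $O$.

Fix $v\in V_0\setminus(V_1\cup\ldots\cup V_M)$; if there is no such $v$, take $w=0$. Choose $Z$ injective on $V_0^\C$ and on all $(V_j+\R v)^\C$. For $j\ge1$ there is then a complex linear form $\ell_j$ that vanishes on $ZV_j$ and has $\ell_j(Zv)\ne0$. Put $L_v(x)=\prod_{j=1}^M\ell_j(Zx)$.

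Since $Z$ has a linear left inverse on $V_0^\C$, every complex valued polynomial on $V_0$ is of the form $Q\circ Z$. Given $f$, choose $Q$ with $Q\circ Z=\overline{L_v}f$ on $V_0$. Then $H_v={\rm Re}\,\big(L_v\cdot(Q\circ Z)\big)$ is harmonic, vanishes on $V_1,\ldots,V_M$, and equals $|L_v|^2f$ on $V_0$.

The polynomials $|L_v|^2$ have degree $2M$, so finitely many of them, belonging to $v_1,\ldots,v_s$ say, span all the others. Put $w=\sum_a|L_{v_a}|^2$ and $H=\sum_aH_{v_a}$. If $w(v)=0$ for some $v\in V_0$ outside $V_1,\ldots,V_M$, then all $L_{v_a}$ would vanish at $v$, and hence so would $L_v$. This is impossible. \qed

\subsection*{Proof of Lemma \ref{lpure}}
{\it Perturbations with expectation zero.} Each density under consideration is proportional to $G(x)=\exp(\eta^\top x-s\|x\|^2/2)$ with $\eta\in V$ and $s>0$. The real differential operators
\[
T=\sum_{|a|+|b|\le R}c_{ab}\,x^a\partial^b
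\]
form a space of dimension $\binom{R+2N}{2N}$. The quotient $TG/G$ is a polynomial of degree at most $2R$ in $(x,\eta,s)$. With $\eta$ restricted to one of the subspaces, it has at most $2N-1$ variables. The requirement that $TG=0$ for all these $G$ therefore amounts to $O(R^{2N-1})$ homogeneous linear equations in the $c_{ab}$. For large $R$ there is a solution $T\ne0$. Its formal adjoint $D$ satisfies
\begin{equation}\label{ezero}
E(Dg)(X)=0\qquad\mbox{for all }g\in C_c^\infty(\R^N),\ \nu\in V,\ \sigma>0.
\end{equation}
Write $D=\sum_{|b|\le r}d_b(x)\partial^b$, where $r$ is the order of $D$. Choose $\xi\in\R^N\setminus\{0\}$ so that the polynomial $\omega(x)=\sum_{|b|=r}d_b(x)\xi^b$ is not zero. The set $\Omega=\{\omega\ne0\}$ is open and has full measure. For $\kappa\in C_c^\infty(\Omega)$, put $g_t=t^{-r}(\kappa/\omega)\cos(t\xi^\top x-r\pi/2)$. Then $Dg_t$ vanishes outside the support of $\kappa$, and as $t\to\infty$,
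\[
Dg_t=\kappa\cos(t\xi^\top x)+O(1/t)\quad\mbox{uniformly in }x.
\]
In the rest of this proof, norms and inner products are those of $L^2$ of the standard Gaussian measure. By the Riemann--Lebesgue lemma, $Dg_t\to0$ weakly and $\|Dg_t\|\to\|\kappa\|/\sqrt2$.

{\it Iteration.} Start with $\phi_0=\phi$. Given a continuous $\phi_j:\R^N\to(0,1)$, put $\delta_j=\min(\phi_j,1-\phi_j)$. Choose $\kappa\in C_c^\infty(\Omega)$ with $0\le\kappa\le\delta_j/2$ and $\|\kappa\|\ge\|\delta_j\|/3$. For large $t$, the function $u_j=Dg_t$ satisfies
\[
|u_j|<\delta_j,\qquad \|u_j\|\ge\|\delta_j\|/5,\qquad |\langle u_j,u_i\rangle|\le4^{-j}\ \mbox{ for }i<j.
\]
Then $\phi_{j+1}=\phi_j+u_j$ is continuous with values in $(0,1)$. For $a<b$,
\[
\Big|\,\|\phi_b-\phi_a\|^2-\sum_{j=a}^{b-1}\|u_j\|^2\Big|\le2\sum_{j\ge a}j4^{-j}.
\]
Since $\|\phi_b-\phi_0\|\le1$, it follows that $\sum_j\|u_j\|^2<\infty$. Hence $(\phi_j)$ is a Cauchy sequence and $\|\delta_j\|\to0$. A subsequence therefore converges almost everywhere to the indicator of a Borel set $A$. By (\ref{ezero}), $E\phi_j(X)=E\phi(X)$ for all $j$, $\nu\in V$, and $\sigma>0$. Dominated convergence completes the proof. \qed

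\subsection*{Proof of Theorem \ref{tsign}}
Put $N=np$ and $d=kp$, so that $N\ge2d+2$. Let $V_B\subset\R^N$ be the space of $n$-tuples that are constant on the blocks of $B$, and identify it with $(\R^p)^k$ through the block means $m$. A point of $V_B$ with $m\in\Conf$ lies in no other $V_{B'}$. Apply Lemma \ref{lharm} with each $V_B$ in the role of $V_0$, and add the results. This gives a harmonic polynomial $H$ with
\begin{equation}\label{eH}
H=w_Bf_B\ \mbox{ on }V_B,\qquad w_B>0\ \mbox{ on }\Conf,\qquad\mbox{for all }B.
\end{equation}
Homogeneity of the $f_B$ has not been used so far.

The function $h(x)=H(x)e^{-\|x\|^2/2}$ is bounded and continuous. The density of ${\cal N}_N(\nu,\sigma^2I_N)$ multiplied by $e^{-\|x\|^2/2}$ is proportional to a spherical Gaussian density with mean $\nu/(1+\sigma^2)$. By the mean value property,
\[
Eh(X)=c(\nu,\sigma)\,H\Big(\frac{\nu}{1+\sigma^2}\Big),\qquad c(\nu,\sigma)>0.
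\]
By (\ref{eH}) and homogeneity, this has the sign of $f_B(m)$ under $P_{B,m,\sigma}$. Apply Lemma \ref{lpure} to $\phi=\alpha+c_0h$ with $c_0>0$ sufficiently small. \qed

\subsection*{Proof of Theorem \ref{tlex}}
Let $p=1$. The polynomial $\prod_{l\ge2}(m_l-m_1)$ has the sign $(-1)^{\gamma(m)-1}$. The polynomial $\sum_l(m_1-m_l)$ is negative for $\gamma(m)=1$ and positive for $\gamma(m)=k$. Theorem \ref{tsign}, applied to one of these or its negative, shows that (\ref{eparity}) is sufficient in (a). Necessity follows from (b).

For (b), let $u$ be the power function minus $\alpha$, written in the coordinates $y_1=m_1$ and $y_l=m_l-m_1$, $l\ge2$. As the Gaussian convolution of a bounded function, $u$ is given by an everywhere absolutely convergent series $\sum_ac_ay^a$. Suppose that $u\not\equiv0$.

Choose positive numbers $b_1,\ldots,b_k$ that are linearly independent over the rationals. Among the multi-indices with nonzero coefficient there is a unique $a$ that minimises $a^\top b$. For signs $s_2,\ldots,s_k\in\{-1,1\}$ and $t\in(0,1)$, put $y_1=t^{b_1}$ and $y_l=s_lt^{b_l}$. The corresponding means are distinct, and the label is $\gamma(s)=1+\#\{l:s_l=-1\}$. As $t\downarrow0$,
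\[
u=t^{a^\top b}\Big(c_a\prod_{l\in I}s_l+o(1)\Big),\qquad I=\{l\ge2:\ a_l\mbox{ is odd}\}.
\]
So $c_a\prod_{l\in I}s_l$ is negative whenever $\gamma(s)\in J_1$, and positive whenever $\gamma(s)\in J_2$.

Both signs occur, so $I\neq\emptyset$. If $I=\{2,\ldots,k\}$, the product over $I$ equals $(-1)^{\gamma(s)-1}$, and the first alternative in (\ref{eparity}) holds. Otherwise take $l\in I$ and $l'\in\{2,\ldots,k\}\setminus I$. For every $j$ with $1<j<k$ there is an $s$ with $\gamma(s)=j$, $s_l=-1$, and $s_{l'}=1$. Exchanging $s_l$ and $s_{l'}$ preserves the label and reverses the sign of the product. Hence $j\notin J_1\cup J_2$, and the second alternative holds. In both cases (\ref{eparity}) holds, which proves (b).

For (c), suppose that $A$ is a distinguishing set, and take $j_1\in J_1$, $j_2\in J_2$. Choose $m\in\Conf$ with all first coordinates zero and with second coordinates arranged so that $\gamma(m)=j_2$. Arbitrarily small changes of the first coordinates give configurations with label $j_1$. By continuity $P_{B,m,\sigma}(A)\le\alpha$, a contradiction. \qed

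\subsection*{Proof of Lemma \ref{lscore}}
A virtual character is an integer combination of characters. Three standard results are needed.
\begin{itemize}
\item A class function on a finite group is a virtual character if its restriction to every nilpotent subgroup is one (Brauer's criterion; \citealp[Section 11.1]{Serre77}).
\item For an integer partition $\lambda$ of $k$, let $\pi_\lambda(\tau)$ be the number of ordered set partitions with block sizes $\lambda$ that are fixed by $\tau$. The $\pi_\lambda$ form a $\mathbb Z$-basis of the virtual characters of $\Sk$ \citep[Section 2.2]{JamKer81}.
\item A compact smooth manifold with a smooth action of a finite group has a finite equivariant triangulation \citep{Illman78}. After subdivision, the stabiliser of each simplex fixes it pointwise.
\end{itemize}

{\it Step 1: A virtual character.} There is a virtual character $\chi$ of $\Sk$ such that
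\begin{itemize}
\item $\chi(\tau)=1$ if $\tau$ has one cycle, or two cycles of equal length;
\item $\chi(\tau)=0$ if $\tau$ has two cycles of unequal length, or if all its cycle lengths are powers of $2$.
\end{itemize}
Here fixed points count as cycles of length $2^0$.

To see this, let $q\le k$ be a prime. The $q$-free part of an integer is its largest divisor prime to $q$. Put $e_q(\tau)=1$ if all cycle lengths of $\tau$ have the same $q$-free part, and this is the $q$-free part of $k$ or, for even $k$, of $k/2$. Put $e_q(\tau)=0$ otherwise.

The function $e_q$ takes the values required of $\chi$. This is clear for the value $1$. If $e_q(\tau)=1$, then the common $q$-free part has an odd prime factor, because $k$ has two of them. So the cycle lengths are not powers of $2$. If moreover $\tau$ has two cycles, then dividing their lengths by the common part gives $q^i+q^j\in\{q^a,2q^a\}$ for some $i\le j$ and $a$. This forces $i=j$, since otherwise $1+q^{j-i}$ would be at least $3$ and prime to $q$.

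Let $N_q$ be the $q$-free part of $k!$. A nilpotent subgroup of $\Sk$ is a product $Q\times R$ of a $q$-group and a group of order prime to $q$. For $x\in Q$ and $y\in R$, each cycle of $xy$ splits into cycles of $y$ whose length is the $q$-free part of its own. Hence $e_q(xy)=e_q(y)$. For an irreducible character $\psi$ of $R$, the number
\[
\frac{N_q}{|R|}\sum_{y\in R}e_q(y)\overline{\psi(y)}
\]
is an algebraic integer. It is fixed by Galois conjugation, because $y$ and $y^j$ have the same cycle type when $j$ is prime to $|R|$. So it is an integer, and $N_qe_q$ is a virtual character by Brauer's criterion. The $N_q$ have greatest common divisor $1$. Choose integers $a_q$ with $\sum_qa_qN_q=1$, and put $\chi=\sum_qa_qN_qe_q$.

{\it Step 2: Degrees of self-maps.} Let $S$ be the unit sphere of $W$. It has one open cell of dimension $r-2$ for every ordered partition of $\{1,\ldots,k\}$ into $r\ge2$ blocks. The cell consists of the vectors that are constant on the blocks, with strictly decreasing values. If $\tau$ has $r$ cycles, its fixed point set $S^\tau$ is a subcomplex and a sphere of dimension $r-2$. The stabiliser of a cell fixes it pointwise, and its fixed point set is the sphere $S^\tau$, where $\tau$ has the blocks as cycles. This sphere has the same dimension as the cell. Two consequences follow.

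First, an equivariant map from a skeleton of $S$ to $S$ extends equivariantly to $S$. Indeed, the boundary of a further $s$-cell is mapped into the $s$-sphere fixed by its stabiliser, where it can be contracted.

Second, every continuous equivariant $\Phi:S\to S$ is cellular. Let $\chi_\Phi(\tau)$ be the degree of $\Phi$ on the reduced homology of $S^\tau$, with value $1$ if $S^\tau$ is empty. Let $n_e$ be the coefficient of the cell $e$ in its image under the chain map of $\Phi$. Hopf's trace formula gives
\[
(-1)^r\chi_\Phi(\tau)=-1+\sum_{e:\ \tau e=e}(-1)^{\dim e}n_e .
\]
The $n_e$ are constant on orbits, so the right side is an integer combination of permutation characters. Also, $(-1)^r$ is $(-1)^k$ times the sign character. Hence $\chi_\Phi$ is a virtual character.

{\it Step 3: There is a $\Phi$ with $\chi_\Phi=\chi$.} The vertices of $S$ are the ordered partitions $(I,I^c)$. Map $(I,I^c)$ to itself if $|I|\le k/2$, and to $(I^c,I)$ otherwise, and extend to $S$. Then $\chi_\Phi=\chi$ on permutations with at most two cycles.

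Suppose that they agree on permutations with fewer than $r$ cycles, $r\ge3$, and write $\chi-\chi_\Phi=\sum_\lambda c_\lambda\pi_\lambda$. Let $a(\lambda)$ be the product of the factorials of the multiplicities of the parts of $\lambda$. If $\tau$ has no more cycles than $\lambda$ has parts, then $\pi_\lambda(\tau)=a(\lambda)$ if $\tau$ has type $\lambda$, and $\pi_\lambda(\tau)=0$ otherwise. By induction on the number of parts, $c_\lambda=0$ for all $\lambda$ with fewer than $r$ parts. Consequently,
\[
\chi(\tau)-\chi_\Phi(\tau)=c_\lambda a(\lambda)\qquad\mbox{for $\tau$ of type $\lambda$ with $r$ parts}.
\]
For each such $\lambda$ choose one $\tau$ and one top-dimensional cell $e$ of $S^\tau$. Change $\Phi$ in the interior of $e$ by pinching off a sphere and mapping it to $S^\tau$ with degree $c_\lambda$. This is possible because $\dim S^\tau\ge1$. Copy the change equivariantly to the orbit of $e$.

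Exactly $a(\lambda)$ cells of this orbit lie in $S^\tau$. Each is the image of $e$ under a permutation that maps $S^\tau$ to itself, and which affects the orientations of source and target in the same way. So the degree on $S^\tau$ increases by $c_\lambda a(\lambda)$. The spheres of the other types with at most $r$ parts are not affected. Extending the modified map from the $(r-2)$-skeleton gives agreement for all permutations with at most $r$ cycles. The induction ends at $r=k$.

Now let $K\subset\Sk$ be a $2$-group. Its orbit sizes are powers of $2$, and it has at least two orbits. Its fixed point set $S^K$ is thus a nonempty sphere $S^\tau$ with $\chi(\tau)=0$. By Hopf's degree theorem,
\begin{equation}\label{enull}
\Phi:S^K\to S^K\ \mbox{ is homotopic to a constant map.}
\end{equation}
If $S^K$ has two points, degree zero means that this map is constant.

{\it Step 4: A compact space of shapes.} For $I\subseteq\{1,\ldots,k\}$ with $|I|\ge2$, let
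\[
U_I=\Big\{v\in(\R^p)^k:\ v_l=0\mbox{ for }l\notin I,\ \sum_lv_l=0\Big\}.
\]
Let $Y$ be the product over $I$ of the projective spaces of the $U_I$. It is a compact manifold. The group $\Sk$ acts smoothly on it, with $\tau$ sending lines in $U_I$ to lines in $U_{\tau I}$.

Suppose that a permutation $\tau$ of odd order greater than $1$ fixes a point of $Y$. Let $I$ be a nontrivial cycle of $\tau$, and let $v$ span the line of that point in $U_I$. Then $\tau v=\pm v$, and odd order forces $\tau v=v$. The entries of $v$ on $I$ are therefore equal and sum to zero, so $v=0$, which is impossible. Hence all stabilisers in $Y$ are $2$-groups.

Triangulate $Y$ equivariantly, and construct an equivariant map $Y\to S$ one orbit of simplices at a time, in order of dimension. Send a vertex with stabiliser $K$ to any point of $S^K$. For a higher simplex with stabiliser $K$, the map built so far sends its boundary into $S^K$. Compose the entire map built so far with $\Phi$. By (\ref{enull}), the boundary map becomes null-homotopic in $S^K$. It can then be extended over the simplex, and equivariantly over its orbit. Finitely many steps give a continuous equivariant $\Psi:Y\to S$.

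{\it Step 5: Approximation.} Represent lines by their orthogonal projection matrices. This embeds $Y$ in a vector space on which $\Sk$ acts linearly. By the Weierstrass theorem there is a $W$-valued polynomial map $\tilde\Psi$ with $\|\tilde\Psi-\Psi\|<1$ on $Y$. Averaging over $\Sk$ makes it equivariant and preserves this bound, so it has no zero on $Y$.

For $m\in\Conf$, let $v_I(m)\neq0$ be the orthogonal projection of $m$ on $U_I$. With $r$ the degree of $\tilde\Psi$, put
\[
F(m)=\prod_I\|v_I(m)\|^{2r}\cdot\tilde\Psi\left(\Big(\frac{v_I(m)v_I(m)^\top}{\|v_I(m)\|^2}\Big)_I\right).
\]
This is a homogeneous polynomial map. It is equivariant and translation invariant, and it has no zero on $\Conf$. \qed

\subsection*{Proof of Theorem \ref{trules}}
(a) Restrict the means to a plane in $\R^p$. Let $\Conf_0$ be the compact retract in (T1) for this plane, rescaled so that all distances between means exceed the prescribed constant. Fix $B$ and $\sigma$, and suppose that $A$ distinguishes $j_1$ from $j_2$ on $\Conf_0$ under some rule.

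Let $u_l(m)$ be the average of $P_{B,m',\sigma}(A)$ over the $(k-1)!$ rearrangements $m'$ of $m$ with $m'_1=m_l$. The map $u=(u_1,\ldots,u_k)$ is continuous and equivariant. If the rule gives $m_l$ the label $j_1$, then $u_l(m)\le\alpha$. If it gives $m_l$ the label $j_2$, then $u_l(m)>\alpha$. Both labels occur in every configuration, so the entries of $u(m)$ are never all equal on $\Conf_0$. Subtracting their average and composing with the retraction gives a score in the plane. This contradicts (T2).

(b) Take $F$ from Lemma \ref{lscore}. Number the points $m_l$ by increasing $F_l(m)$, breaking ties lexicographically. By equivariance this is a numbering rule, and it has the stated invariance. The entries of $F(m)$ sum to zero and are not all zero. So $F_1(m)<0$ if $\gamma(m)=1$, and $F_1(m)>0$ if $\gamma(m)=k$. Apply Theorem \ref{tsign} with $f_B=F_1$, or with $f_B=-F_1$ for the reverse order. \qed

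\subsection*{Proof of Theorem \ref{tcompact}}
Clearly (ii) implies (i). For small $\epsilon$, the submodel $\Theta_\epsilon$ contains all parameters with $\sigma=1$ and $m$ in the compact retract of (T1). The averaging in the preceding proof therefore shows that (i) implies (iii).

Assume (iii), and number the means by increasing score $F$, breaking ties lexicographically. Let $\Conf_\epsilon$ be the compact set of configurations allowed in $\Theta_\epsilon$. There is a $\delta>0$ with $\min_lF_l\le-2\delta$ and $\max_lF_l\ge2\delta$ on $\Conf_\epsilon$. Choose a polynomial $f$ with $|f-F_1|\le\delta$ on $\Conf_\epsilon$. Let $n=n_*$, and take $H$ from (\ref{eH}) with $f_B=f$.

The finitely many $w_B$ are bounded below on $\Conf_\epsilon$ by some $c>0$. Since $H$ is harmonic, $EH(X)=w_B(m)f(m)$. This is at most $-c\delta$ if $\gamma_1=1$, and at least $c\delta$ if $\gamma_1=k$. The second moment of $H(X)$ is bounded on $\Theta_\epsilon$. For large $M$, replacing $H$ by $H_M=\max(-M,\min(H,M))$ thus changes these expectations by less than $c\delta/2$. Lemma \ref{lpure}, applied to $\frac12+H_M/(4M)$, yields (ii).

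The final statements follow from (T1)--(T3), since a score for $p\ge3$ restricts to one in the plane. \qed

\begin{thebibliography}{99}
\bibitem[Andradas et al.(1996)]{AnBrRu96}
Andradas, C., L. Br\"ocker, and J. M. Ruiz (1996). {\it Constructible Sets in Real Geometry}. Springer.

\bibitem[Avvakumov and Karasev(2021)]{AvvKar21}
Avvakumov, S. and R. Karasev (2021). Envy-free division using mapping degree. {\it Mathematika} 67, 36--53.

\bibitem[Avvakumov and Kudrya(2021)]{AvvKud21}
Avvakumov, S. and S. Kudrya (2021). Vanishing of all equivariant obstructions and the mapping degree. {\it Discrete \& Computational Geometry} 66. arXiv:1910.12628.

\bibitem[Blagojevi\'c and Ziegler(2014)]{BlaZie14}
Blagojevi\'c, P. V. M. and G. M. Ziegler (2014). Convex equipartitions via equivariant obstruction theory. {\it Israel Journal of Mathematics} 200, 49--77. arXiv:1202.5504.

\bibitem[De Lellis and Sz\'ekelyhidi(2009)]{DeLSze09}
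De Lellis, C. and L. Sz\'ekelyhidi (2009). The Euler equations as a differential inclusion. {\it Annals of Mathematics} 170, 1417--1436.

\bibitem[Dym et al.(2024)]{DyLaSi24}
Dym, N., H. Lawrence, and J. W. Siegel (2024). Equivariant frames and the impossibility of continuous canonicalization. {\it Proceedings of the 41st International Conference on Machine Learning}.

\bibitem[Hennig(2023)]{Hennig23}
Hennig, C. (2023). Parameters not empirically identifiable or distinguishable, including correlation between Gaussian observations. {\it Statistical Papers}. doi:10.1007/s00362-023-01414-3.

\bibitem[Illman(1978)]{Illman78}
Illman, S. (1978). Smooth equivariant triangulations of $G$-manifolds for $G$ a finite group. {\it Mathematische Annalen} 233, 199--220.

\bibitem[James and Kerber(1981)]{JamKer81}
James, G. and A. Kerber (1981). {\it The Representation Theory of the Symmetric Group}. Addison-Wesley.

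\bibitem[Lehmann(1952)]{Lehmann52}
Lehmann, E. L. (1952). Testing multiparameter hypotheses. {\it Annals of Mathematical Statistics} 23, 541--552.

\bibitem[Linnik(1968)]{Linnik68}
Linnik, Yu. V. (1968). {\it Statistical Problems with Nuisance Parameters}. American Mathematical Society.

\bibitem[McCormack(2025)]{McCormack25}
McCormack, A. (2025). On the existence of unbiased hypothesis tests: an algebraic approach. arXiv:2506.08259.

\bibitem[Plummer(2026)]{Plummer26}
Plummer, S. (2026). Hypothesis testing over observable regimes in singular models. arXiv:2602.24165.

\bibitem[Serre(1977)]{Serre77}
Serre, J.-P. (1977). {\it Linear Representations of Finite Groups}. Springer.

\bibitem[Stephens(2000)]{Stephens00}
Stephens, M. (2000). Dealing with label switching in mixture models. {\it Journal of the Royal Statistical Society B} 62, 795--809.

\bibitem[tom Dieck(1987)]{tomDieck87}
tom Dieck, T. (1987). {\it Transformation Groups}. de Gruyter.
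\end{thebibliography}

\end{document}
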